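# DIMENSION THRESHOLDS FOR COUNTING HIDDEN SUBPOPULATIONS BY BIC IN THE PRESENCE OF CENSORING AND A VARIANCE PENALTY

Claude

*Autonomous unpublished manuscript*

Heterogeneity in genomic survival data can be assessed by fitting finite mixtures of accelerated failure time models, with a penalty on the component variances, and choosing the number of components by BIC. Shokoohi, Khalili, Asgharian and Lin (2019) took this route for an ovarian cancer study. We determine, up to logarithmic factors, how many covariates BIC can tolerate. We consider log-normal components with bounded coefficient vectors, a fixed sparse true model, independent censoring, and $d\le n^{1-\gamma}$ sub-Gaussian covariates whose projections have bounded densities. All fits are global maximizers. If the variance penalty has weight $n^{-\kappa}$, $0<\kappa<1$, then BIC passes from consistency to overestimation of the order at $d\approx n^{1-\kappa}$. If BIC is also minimized over all subsets of covariates, the transition comes at $d\approx n^{(1-\kappa)/2}$. For the customary weight $1/n$, both transitions occur at $d$ of exact order $\log n/\log\log n$. These results follow from bounds on the overfitted likelihood. To first order, as $s$ grows, a superfluous component with $s$ covariates and polynomially small dispersion $\sigma$ earns $s\log(1/\sigma)+\log\binom ds$. A criterion that covers this amount remains consistent for polynomially many covariates, provided the size of the candidate models is capped.

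*Key words and phrases.* BIC, finite mixture of AFT models, order selection, right censoring, variance penalty.

## 1. Introduction

Studies relating survival to genomic profiles often ask whether the patients form one population or several. With a finite mixture of accelerated failure time (AFT) models, the answer is the estimated number of components. That number has to be chosen from censored data, with many covariates, and from a likelihood that is unbounded as a component variance tends to zero.

Shokoohi et al. (2019) met these difficulties in the high-grade serous ovarian cancer (HGS-OvCa) data. They reduced 9452 genes to 20, combined a sparsity penalty with the variance penalty of Chen and Tan (2009), and selected two components by BIC. Their oracle theorem concerns a known order and a fixed number $d$ of covariates. Order selection is examined by simulation. There the likelihood-based BIC of Lu (2009) often selects too many components, and BIC computed from sparse fits does better. This leaves open how large $d$ may be before BIC reports subpopulations that do not exist.

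Much is known in fixed dimension. Leroux (1992) showed that BIC does not underestimate the order, and Keribin (2000) gave conditions for consistency on compact parameter sets. Gassiat and van Handel (2013) identified $\log\log n$ as the order of the minimal penalty for location mixtures. Tanaka and Takemura (2006), Chen, Tan and Zhang (2008) and Chen and Tan (2009) proved that very weak control of the variances suffices for consistent estimation. Recent work includes Mendes (2026) on order selection under nonidentifiability, Khalili et al. (2026) on feature selection in overspecified mixtures of regressions, and Kasahara et al. (2026) on testing homogeneity of censored durations.

For growing dimension, Städler, Bühlmann and van de Geer (2010), Maugis and Michel (2011) and Devijver (2015) obtained oracle inequalities with variances bounded away from zero. Their complexity bounds carry logarithmic factors in $n$ with unspecified constants, so they cannot decide whether the charge $\frac12\log n$ per parameter is enough. Doss et al. (2023) obtained local entropy bounds linear in the dimension, for Gaussian location mixtures with known covariance. We know of no earlier result that locates the dimension at which BIC fails for mixtures with unknown variances, with or without censoring.

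We give such a result for log-normal AFT mixtures. We assume bounded coefficient vectors, a fixed sparse truth, independent censoring and $d\le n^{1-\gamma}$ continuous sub-Gaussian covariates (conditions R.1–R.4 below), and we work with global maximizers. Table 1 shows the critical dimension as a function of the weight $a_n$ of the variance penalty. Its last two rows are the weights used by Chen and Tan (2009).

TABLE 1. *Critical number of covariates. The first two rows hold up to powers of* $\log n$, *and the last up to constants.*

| Weight $a_n$ | All covariates retained | BIC minimized over subsets |
|---|---|---|
| $n^{-\kappa}$, $0<\kappa<1$ | $n^{1-\kappa}$ | $n^{(1-\kappa)/2}$ |
| $n^{-1/2}$ | $n^{1/2}$ | $n^{1/4}$ |
| $n^{-1}$ | $\log n/\log\log n$ | $\log n/\log\log n$ |

Above these values, even a homogeneous population is declared heterogeneous with probability tending to one. The thresholds in the last column lie well below $\sqrt n$, the point at which BIC begins to admit false covariates in a single regression [Chen and Chen (2008)].

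The cause is a narrow component that fits a chance concentration of failure times near a hyperplane. A similar count of thin regions governs the scan statistics of Arias-Castro, Donoho and Huo (2005). Our lower bound uses a truncated second moment, as in Butucea and Ingster (2013), followed by concentration, as in Frieze (1990). Our upper bound combines the standard likelihood ratio inequalities of Barron and Cover (1991) and Wong and Shen (1995) with a local polynomial approximation. It has leading constant one and loses only $O(\log\log n)$ per parameter, although the overfitted model is singular.

Section 2 describes the model and states the likelihood bounds. Section 3 derives the thresholds and a corrected criterion. Section 4 returns to the ovarian cancer study, and Section 5 lists what remains open. All proofs are in the Supplementary Material that follows the text.

## 2. Model and method

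### 2.1. *A model for heterogeneous survival times*

Let $Y$ be the log failure time, $C$ the log censoring time and $z\in\mathbb R^d$ the covariates. Put $x=(1,z^\top)^\top$. We observe $n$ independent copies of $V=(T,\delta,z)$, where $T=\min(Y,C)$ and $\delta=1\{Y<C\}$. A component with coefficient vector $b$ and dispersion $\sigma$ contributes

$$
g(V;b,\sigma)=\{\sigma^{-1}\phi(u)\}^{\delta}\{1-\Phi(u)\}^{1-\delta},\qquad u=(T-x^\top b)/\sigma .
$$

For $\Psi=(\pi_k,b_k,\sigma_k)_{k\le K}$, with $\pi_k\ge0$ and $\sum_k\pi_k=1$, let

$$
f(V;\Psi)=\sum_{k=1}^K\pi_k\,g(V;b_k,\sigma_k),\qquad \ell_n(\Psi)=\sum_{i=1}^n\log f(V_i;\Psi).
$$

The coordinates of $b_k$ other than the intercept are called slopes. We use the following conditions, whose constants do not depend on $n$.

- **R.1.** The dimension satisfies $1\le d\le n^A$. All parameters, including the true one, satisfy $K\le\bar K$, $\|b_k\|_2\le R$ and $0<\sigma_k\le R$, where $R\ge1$.
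- **R.2.** The true parameter $\Psi^0$ has order $K_0<\bar K$, positive weights, distinct pairs $(b_k^0,\sigma_k^0)$ and $\|b_k^0\|_2<R$. Its nonzero slopes belong to a fixed finite set $S^0$ of covariates. Apart from added zeros, it does not change with $n$.
- **R.3.** For every unit vector $v$, the variable $v^\top z$ has a density bounded by $M_0$, and $E\exp\{(v^\top z)^2/M_0\}\le2$.
- **R.4.** The variable $C$ is independent of $(Y,z)$ and has a fixed law on $(-\infty,\infty]$. For some $c_0>0$, $P(C>x^\top b_1^0+c_0)\ge c_0$.

Centred normal covariates satisfy R.3 when their covariance has eigenvalues bounded away from zero and infinity. This includes the covariate laws simulated by Shokoohi et al. (2019). For such covariates, the inequality in R.4 is automatic if component 1 has a nonzero slope. The cases $K_0=1$ and $C=\infty$ are allowed.

### 2.2. *Penalized likelihood and BIC*

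A *model* is a list $(S_1,\dots,S_K)$ of subsets of $\{1,\dots,d\}$. It contains those $\Psi$ for which the slopes of $b_k$ vanish outside $S_k$. Write

$$
s_k=|S_k|,\qquad t_k=|S_k\setminus S^0|,\qquad D=\sum_{k=1}^K(s_k+1),\qquad \Lambda=\log\log n .
$$

The *true model* lists the supports of the true slopes, of sizes $s_k^0$. Models that differ only in their labelling are identified.

In each model, let $\widehat\Psi$ be a global maximizer, subject to R.1, of

$$
\ell_n(\Psi)-a_n\sum_{k=1}^K(\sigma_k^{-2}+\log\sigma_k^2),\qquad a_n=n^{-\kappa},\quad 0<\kappa\le1. \tag{2.1}
$$

This is the penalty of Chen and Tan (2009) with its reference variance set to one. A maximizer exists because (2.1) tends to $-\infty$ as $\min_k\sigma_k\to0$. Define

$$
\mathrm{BIC}=-2\ell_n(\widehat\Psi)+\Big\{\sum_{k=1}^K(s_k+3)-1\Big\}\log n. \tag{2.2}
$$

Let $\widehat K_{\rm full}$ be the order that minimizes (2.2) when every $S_k$ equals $\{1,\dots,d\}$. Let $\widehat K_{\rm sub}$ be the order of the model that minimizes (2.2) over all models.

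### 2.3. *Large sample properties of the overfitted likelihood*

The first result holds conditionally on the covariates and censoring times. It needs neither R.3 nor R.4.

**THEOREM 1.** *Assume R.1 and R.2. Let the covariates be fixed, with $\max_{i,j}|z_{ij}|\le\log n$, and let $C_1,\dots,C_n\in(-\infty,\infty]$ be fixed. There is a constant $M$, depending only on $A,R,\bar K$ and $|S^0|$, such that the following holds for large $n$ with probability at least $1-M/\log n$. For every model and every $\Psi$ in it with $\min_k\sigma_k\ge n^{-2}$,*

$$
\ell_n(\Psi)-\ell_n(\Psi^0)\le\sum_{k=1}^K\Big\{(s_k+1)\log\frac1{\sigma_k}+\log\binom d{t_k}\Big\}+MD\Lambda. \tag{2.3}
$$

PROOF. See Supplementary Material S1. □

Thus, with variances bounded away from zero and all covariates retained, overfitting gains only $O_p(d\log\log n)$. The next result shows that a narrow component attains the two leading terms of (2.3).

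**THEOREM 2.** *Assume R.1–R.4 and fix $0<\gamma<1/2$. Let $s=s_n$ and $w=w_n$ satisfy*

$$
1\le s\le\min(d,n^{1-\gamma}),\qquad n^{-1+\gamma}\le w\le n^{-\gamma}.
$$

*With probability tending to one, there are a weight $\pi\in(0,1)$ and a vector $b$, with $\|b\|_2\le R$ and differing from $b_1^0$ only in $s$ slopes, such that*

$$
\sum_{i=1}^n\log\{(1-\pi)f(V_i;\Psi^0)+\pi g(V_i;b,w)\}-\ell_n(\Psi^0)\ \ge\ s\log\frac1w+\log\binom ds-r_n. \tag{2.4}
$$

*For a constant $M$, one may take*

(a) *$r_n=Ms+3\Lambda^{1/4}\sqrt{s\log n}$, if $s$ is bounded by a fixed power of $\log n$;*

(b) *$r_n=Ms\Lambda$, if $s\ge\log^4n$.*

PROOF. See Supplementary Material S2. □

In both cases $r_n=o\{s\log(1/w)\}$. The censoring law affects only the remainder.

## 3. Order selection

Under (2.1), a component with $s$ covariates can shrink its dispersion to about $\sqrt{a_n/s}$. Substituting this value in the two bounds leads to the main result.

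**THEOREM 3.** *Assume R.1–R.4 and $d\le n^{1-\gamma}$ for some $\gamma\in(0,1)$. There are constants $B,c>0$ for which each conclusion below holds with probability tending to one.*

(a) *Let $0<\kappa<1$.*

- (i) *If $d\le n^{1-\kappa}/\log^Bn$, then $\widehat K_{\rm full}=K_0$. If $d\ge n^{1-\kappa}\log^Bn$, then $\widehat K_{\rm full}>K_0$.*
- (ii) *If $d\le n^{(1-\kappa)/2}/\log^Bn$, then $\widehat K_{\rm sub}=K_0$. If $d\ge n^{(1-\kappa)/2}\log^Bn$, then $\widehat K_{\rm sub}>K_0$.*

(b) *Let $\kappa=1$. If $d\le c\log n/\log\log n$, both estimators equal $K_0$. If $d\ge4\log n/\log\log n$, both exceed $K_0$.*

*In the ranges where $\widehat K_{\rm sub}=K_0$ is asserted, the true model is the unique minimizer of* (2.2).

PROOF. See Supplementary Material S4. □

By the last assertion, consistency in those ranges extends to any data-dependent list of models that contains the true model with probability tending to one. The list could, for example, consist of the supports along a SCAD path, each refitted by (2.1). The overestimation results for $\widehat K_{\rm sub}$ concern the search over all subsets.

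The failure can be removed by changing the criterion. Put

$$
\mathrm{BIC}^{\dagger}=\mathrm{BIC}+2\sum_{k=1}^K\Big\{(s_k+1)\log^+\frac1{\widehat\sigma_k}+s_k\log d\Big\}.
$$

The term $s_k\log d$ is of the kind introduced by Chen and Chen (2008). The term in $\widehat\sigma_k$ accounts for the number of distinguishable positions of a narrow component.

**COROLLARY 1.** *Assume R.1–R.4, so that $d$ may be any fixed power of $n$, and fix $\gamma\in(0,1)$ and $\kappa\in(0,1]$. With probability tending to one, the true model uniquely minimizes $\mathrm{BIC}^\dagger$ among models with $\max_ks_k\le n^{1-\gamma}$.*

PROOF. See Supplementary Material S4. □

## 4. Implications for the HGS-OvCa data

The analysis of Shokoohi et al. (2019) has $n=396$ and, after screening, $d=20$. At this sample size,

$$
n^{1/2}\approx19.9,\qquad n^{1/4}\approx4.5,\qquad \log n/\log\log n\approx3.3 .
$$

The study therefore lies at or above the scales in the last two rows of Table 1. This comparison is only indicative, since our results are asymptotic, leave logarithmic factors unspecified, and do not model the screening step.

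The reported components have dispersions 0.50 and 0.79 and substantial weights. They are not of the narrow type constructed here, and our results do not show that they are spurious. The results do suggest that, with this many covariates, a more thorough maximization of the penalized likelihood could make order selection by BIC less reliable.

## 5. Closing remarks and conclusions

A variance penalty strong enough for consistent estimation can be too weak for order selection once the number of covariates grows. Under R.1–R.4 and $d\le n^{1-\gamma}$, the critical dimension is $na_n$ for the full model and $\sqrt{na_n}$ under subset selection, up to logarithmic factors.

Several questions remain. We have not found the exact logarithmic factors in Theorem 3(a) or the exact constant in Theorem 3(b). The upper bound assumes bounded coefficient vectors. The lower bound proves that narrow components exist, but not that an EM algorithm will find them. In particular, we do not claim that the path-based BIC* of Shokoohi et al. (2019) fails at the same dimension as the exhaustive search. Corollary 1 likewise makes no claim about computation.

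## SUPPLEMENTARY MATERIAL

Throughout, $n$ is large. The positive constants $c$ and $M$ may change from line to line, and they do not depend on $n$, $d$ or the model.

### S1. Proof of Theorem 1

We need a packing bound that does not involve the ambient dimension. The argument adapts the random separation device of Dudley (1978). See Zhang and Kileel (2023) for related covering bounds.

**LEMMA S1.** *Let $F$ be a polynomial map of degree at most $p\ge1$ from $\mathbb R^m$ to a real Hilbert space. Suppose $N$ points of its image lie in a ball of radius one and have mutual distances at least $r\in(0,1]$. Then $N\le(Mp/r)^{2m}$ for an absolute constant $M$.*

PROOF. Centre the ball at zero and restrict to the finite-dimensional span of the coefficients of $F$. Let $(G,G_0)$ be standard normal. For $y,y'$ in the ball, the signs of $\langle G,y\rangle+G_0$ and $\langle G,y'\rangle+G_0$ differ with probability $\theta/\pi$, where $\theta$ is the angle between $(y,1)$ and $(y',1)$. Moreover, $\theta\ge\sin\theta\ge\|y-y'\|/2$.

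By a union bound, some collection of $J=m+\lceil4\pi r^{-1}\log N\rceil$ affine functions gives the $N$ points distinct strict sign patterns. Warren (1968) proved that $J\ge m$ real polynomials of degree at most $p$ in $m$ variables have at most $(4epJ/m)^m$ strict sign patterns. Hence $y=N^{1/m}$ satisfies

$$
y\le4ep(2+4\pi r^{-1}\log y)\le Mp\sqrt y/r,
$$

which gives the claim. □

Write $p(y;\mu,\sigma)$ for the normal density and $q$ for the standard Cauchy density. Set

$$
\bar p_{i,\Psi}(y)=\Big(1-\frac1n\Big)\sum_k\pi_kp(y;x_i^\top b_k,\sigma_k)+\frac{q(y)}n .
$$

Let $\nu_i$ be Lebesgue measure on $(-\infty,C_i)$, plus a unit atom at $C_i$ if $C_i$ is finite. Let $\bar f_{i,\Psi}$ be the $\nu_i$-density of $\min(Y,C_i)$ when $Y$ has density $\bar p_{i,\Psi}$. Let $f_i^0$ be the true $\nu_i$-density, and put $\bar\ell(\Psi)=\sum_i\log\bar f_{i,\Psi}(T_i)$. Then $\ell_n\le\bar\ell+2$.

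Censoring acts on densities as a positive linear map. Pointwise inequalities between uncensored densities therefore pass to the censored ones.

Let $u=(y-\mu)/\sigma$. For complex $\mu',\sigma'$ within $\sigma/10$ of $\mu,\sigma$, the real part of $(y-\mu')^2/\sigma'^2$ is at least $u^2/2-M$. Thus

$$
|p(y;\mu',\sigma')|\le M\sigma^{-1}e^{-u^2/4}. \tag{S.1}
$$

All means that occur satisfy $|\mu|\le R\sqrt{d+1}\log n$, and $n^{-2}\le\sigma\le R$. So for a constant $M_1$,

$$
\sigma^{-1}e^{-u^2/8}\le n^{M_1}\,q(y)/n. \tag{S.2}
$$

*Step 1: a fine net.* By (S.1), (S.2) and Cauchy's estimates, each partial derivative of $\bar p_{i,\Psi}(y)$ in $\Psi$ is at most $n^Mq(y)$ in absolute value. Each model thus has a net of at most $n^{MD}$ points with the following property. Every $\Psi$ with $\min_k\sigma_k\ge n^{-2}$ is within $n^{-3}$ of a net point $\Psi^\circ$ for which $\bar p_{i,\Psi}\le(1+1/n)\bar p_{i,\Psi^\circ}$ for all $i$. In particular,

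$$
\ell_n(\Psi)\le\bar\ell(\Psi^\circ)+3. \tag{S.3}
$$

The same net serves for all admissible covariates and censoring times. At most $(2d)^D$ models have a given $D$, so together they have at most $n^{M_2D}$ net points. It suffices to prove (2.3) at net points, with $\bar\ell$ in place of $\ell_n$.

*Step 2: distant points.* Define

$$
H^2(\Psi)=\sum_i\int\Big(\sqrt{\bar f_{i,\Psi}}-\sqrt{f_i^0}\Big)^2d\nu_i .
$$

Independence gives $E\exp[\{\bar\ell(\Psi)-\ell_n(\Psi^0)\}/2]\le\exp\{-H^2(\Psi)/2\}$. Call a net point *near* if $H^2(\Psi)\le2(M_2+1)D\log n$. Outside an event of probability $\sum_{D\ge1}n^{-D}$, every other net point has $\bar\ell(\Psi)\le\ell_n(\Psi^0)$. Since the right side of (2.3) is positive, only near points remain.

*Step 3: cells.* Put $\eta=\log^{-2}n$. Divide the range $[n^{-2},R]$ of each $\sigma_k$ into $O(\log^3n)$ intervals with endpoint ratio at most $1+\eta$. Divide the range of each $\pi_k$ in the same way, except for one initial interval $[0,n^{-M_1-1}]$.

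Suppose the interval of $\sigma_k$ has left endpoint $\underline\sigma_k$. Round the free coordinates of $b_k$, independently and without bias, to adjacent points of a grid with mesh $\underline\sigma_k/(\sqrt{s_k+1}\log^4n)$. By Hoeffding's inequality, $x_i^\top b_k$ changes by more than $\eta\underline\sigma_k/2$ with probability at most $2\exp(-\frac12\log^2n)$. Some rounding therefore meets this tolerance for all $i$, and we assign one such rounding to each $b_k$. By comparison of volumes, the number of grid points used is at most

$$
(M\log^4n/\underline\sigma_k)^{s_k+1}. \tag{S.4}
$$

A *cell* consists of the parameters of a model that share all their intervals and assigned grid points. Two members $\Psi,\Psi'$ of a cell satisfy

$$
|\bar f_{i,\Psi}/\bar f_{i,\Psi'}-1|\le M/\log n. \tag{S.5}
$$

To see this, compare the $k$th terms of the two uncensored densities at a point $y$. If $\pi_k$ lies in the initial interval, or if $u^2>8(M_1+1)\log n$, both terms are at most $Mq(y)/n^2$ by (S.1) and (S.2). Otherwise their log ratio is at most $M\eta(1+u^2)\le M/\log n$ in absolute value.

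*Step 4: representatives within a cell.* Fix a member $\Psi_*$ of the cell and use the Hilbert norm

$$
\|(h_i)_{i\le n}\|_*^2=\sum_i\int h_i^2/\bar f_{i,\Psi_*}\,d\nu_i .
$$

In $\bar p_{i,\Psi}$, replace each normal density by its Taylor polynomial of degree $\lceil\log n\rceil$ in $(\mu,\sigma)$, expanded at the values given by $\Psi_*$. After censoring, this defines a polynomial map $F(\Psi)$ of degree at most $\log n+2$ in at most $3D$ variables.

By (S.1) and Cauchy's estimates, each Taylor remainder is at most $M(10\eta)^{\log n}\sigma^{-1}e^{-u^2/4}$. Together with (S.2), these estimates show that the coefficients of $F$ have finite norm and that $\|F(\Psi)-\bar f_\Psi\|_*\le1/n$ on the cell.

By (S.5), members of a cell satisfy $\|\bar f_\Psi-\bar f_{\Psi'}\|_*\le3\{H(\Psi)+H(\Psi')\}$. The near points of the cell thus lie in a ball of radius $M\sqrt{D\log n}$. Choose among them a maximal set with mutual distances greater than $\sqrt{D/\log n}$, and call its elements *representatives*. Lemma S1, applied to their images under $F$, shows that a cell has at most $(\log n)^{MD}$ representatives.

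*Step 5: passing to a representative.* Let $\Psi$ be a near point, and let $\Psi'$ be a representative of its cell within distance $\sqrt{D/\log n}$. Put $v_i=\bar f_{i,\Psi}/\bar f_{i,\Psi'}-1$. Then

$$
|v_i|\le\frac M{\log n},\qquad\int v_i\bar f_{i,\Psi'}\,d\nu_i=0,\qquad\sum_i\int v_i^2\bar f_{i,\Psi'}\,d\nu_i\le\frac{2D}{\log n}.
$$

Since $f_i^0\le2\bar f_{i,\Psi'}+2(\sqrt{f_i^0}-\sqrt{\bar f_{i,\Psi'}})^2$, we also have $\sum_iEv_i^2(T_i)\le MD/\log n$. By the Cauchy–Schwarz inequality,

$$
\sum_iEv_i(T_i)\le H(\Psi')\Big\{2\sum_i\int v_i^2(f_i^0+\bar f_{i,\Psi'})\,d\nu_i\Big\}^{1/2}\le MD .
$$

For $M_3$ large enough, Bernstein's inequality gives

$$
P\Big\{\sum_iv_i(T_i)>M_3D\Big\}\le n^{-(M_2+1)D}.
$$

Use $\log(1+v)\le v$ and a union bound. Outside an event of probability $\sum_{D\ge1}n^{-D}$, every near point satisfies $\bar\ell(\Psi)\le\bar\ell(\Psi')+M_3D$.

*Step 6: counting.* Fix $K$, the numbers $s_k,t_k$, and the intervals of all $\pi_k$ and $\sigma_k$. There are at most $(\log n)^{M_4D}$ such specifications with a given $D$. By (S.4) and Step 4, each has at most

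$$
\mathcal N=(\log n)^{MD}\prod_k2^{|S^0|}\binom d{t_k}\underline\sigma_k^{-(s_k+1)}
$$

representatives. Markov's inequality gives $P\{\bar\ell(\Psi')-\ell_n(\Psi^0)>y\}\le e^{-y}$ for each of them. Take $y=\log\mathcal N+(M_4+1)D\Lambda$. The total exceptional probability is at most $\sum_{D\ge1}(\log n)^{-D}$. Combined with Steps 1, 2 and 5, this proves (2.3). □

### S2. Proof of Theorem 2

*Candidate hyperplanes.* We choose a radius $r$ and a separation $w'$ below. For every $s$-subset of the covariates, take a maximal $w'$-separated subset of the cube $[r/(2\sqrt s),r/\sqrt s]^s$ in those slope coordinates. Add $b_1^0$ to all these vectors and call the resulting set $\mathcal B$. Its elements are within $r$ of $b_1^0$, so they have norm at most $R$ for small $r$. Comparison of volumes gives

$$
\binom ds(cr/w')^s\le|\mathcal B|\le n^{Ms}. \tag{S.6}
$$

For $t\ge w'$, at most $(3t/w')^s$ elements built on a given subset lie within $t$ of a given $b\in\mathcal B$. If two elements are within $t$, their subsets differ by at most $4st^2/r^2$ exchanges.

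*One observation.* Let $P_b$ be the law of $V$ when $Y=x^\top b+w\varepsilon$, with $\varepsilon$ standard normal. Its density with respect to the true law $P$ is $\rho_b=g(V;b,w)/f(V;\Psi^0)$.

Put $\xi=x^\top(b-b_1^0)$ and $u=(T-x^\top b)/w$. The standardized residual in true component 1 is $(\xi+wu)/\sigma_1^0$. Bound $f(V;\Psi^0)$ below by the term of that component, and use $ce^{-y_+^2}\le1-\Phi(y)\le e^{-y_+^2/2}$. This gives

$$
\rho_b\le Me^{M\xi^2}\big(1+\delta w^{-1}e^{-u^2/4}\big). \tag{S.7}
$$

Let $A_b=\{\delta=1,\ |u|\le1\}$. The true conditional density of $Y$ is bounded. By R.3 and R.4, for small $r$,

$$
P(A_b)\le Mw,\qquad P_b(A_b)\ge c. \tag{S.8}
$$

We write $\psi(y)=(1+y)\log(1+y)-y$, a nonnegative convex function.

**Proof of (a).** Let $r$ be a small constant and $w'=A_0w$, with $A_0$ a large constant. By R.3, (S.7) and (S.8),

$$
c/w\le\operatorname{Var}(\rho_b)\le M/w,\qquad E\rho_b^3\le M/w^2 .
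$$

Let $t=\|b-b'\|_2>0$. Under $P_b$, on $\{\delta=1\}$, the residual for $b'$ equals $\varepsilon+x^\top(b-b')/w$. This variable has density at most $Mw/t$. So (S.7) and the Cauchy–Schwarz inequality give

$$
E\rho_b\rho_{b'}\le Mw^{-1}\sqrt{w/t}. \tag{S.9}
$$

Set $\Gamma=\Lambda^{1/4}\sqrt{s\log n}$ and $U=\log|\mathcal B|-2\Gamma$, so that $U\asymp s\log n$. Define $\pi_b$ by $n\pi_b^2\operatorname{Var}(\rho_b)=2U$. Then $\pi_b/w\le n^{-\gamma/3}$. Let

$$
W_b=\prod_i\{1-\pi_b+\pi_b\rho_b(V_i)\},
$$

and let $Q_b$ be the law of the sample with density $W_b$.

For $y\ge-1/2$ we have $|\psi(y)-y^2/2|\le M|y|^3$ and $(1+y)\log^2(1+y)\le y^2$. Hence, under $Q_b$, $\log W_b$ has mean $U+o(1)$ and variance at most $2U=o(\Gamma^2)$, uniformly in $b$. It follows that

$$
\overline W=|\mathcal B|^{-1}\sum_bW_b\,1\{|\log W_b-U|\le\Gamma\}
$$

satisfies $E\overline W\to1$.

By (S.9), $EW_bW_{b'}\le\exp(MU\sqrt{w/t})$ for $b\ne b'$. Split $E\overline W^2$ into three parts.

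- The diagonal contributes at most $e^{U+\Gamma}/|\mathcal B|=e^{-\Gamma}$.
- Distinct pairs with $t\le\sqrt w$ are built on the same subset, so $t\ge A_0w$. They contribute at most $(M\sqrt w)^s\exp(Ms\log n/\sqrt{A_0})$, which tends to zero when $A_0$ is large.
- The other pairs contribute at most $\exp(MUw^{1/4})=1+o(1)$.

Thus $P(\overline W>0)\ge(E\overline W)^2/E\overline W^2\to1$. On this event, $\max_b\log W_b\ge\log|\mathcal B|-3\Gamma$. Now (S.6) proves (a).

**Proof of (b).** Take $r=1/\log n$ and $w'=w\log^2n$. Let $\widetilde P_b$ be the law obtained from $P_b$ by conditioning on $\{|\xi|\le1,\ |\varepsilon|\le\log n\}$, an event of probability at least $1-n^{-3}$. Its density $\tilde\rho_b$ with respect to $P$ satisfies

$$
\tilde\rho_b\le(1+2n^{-3})\rho_b,\qquad \tilde\rho_b\le M\big(1+w^{-1}1\{\delta=1,\ |u|\le\log n\}\big). \tag{S.10}
$$

By the first inequality, it suffices to prove the result with $\tilde\rho_b$ in place of $\rho_b$. The bounds (S.8) also hold for $\widetilde P_b$.

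*The weights.* Apply Jensen's inequality on $A_b$, and use $\psi(y)\ge\frac y2\log(1+y)$ for $y\ge0$. This gives

$$
E\psi\{\pi(\tilde\rho_b-1)\}\ge c\pi\log(1+\pi/w)\ge c\pi^2/(\pi+w).
$$

Put $U=\log|\mathcal B|-36s\Lambda/\gamma$, so that $U\asymp s\log n=o(n)$. By continuity there is $\pi_b$ with $nE\psi\{\pi_b(\tilde\rho_b-1)\}=U$. It satisfies

$$
n\pi_b\log(1+\pi_b/w)\le MU,\qquad n\pi_b^2\le MU(\pi_b+w),\qquad\pi_b\le n^{-\gamma/3}. \tag{S.11}
$$

Let $X_b=\log(1-\pi_b+\pi_b\tilde\rho_b)$ and $W_b=\exp\sum_iX_b(V_i)$. Again let $Q_b$ be the law with density $W_b$. We have $|X_b|\le M\log n$, and

$$
(1+y)\log^2(1+y)\le M\psi(y)\log n\qquad\text{for }-\tfrac12\le y\le Mn .
$$

So under $Q_b$, $\log W_b$ has mean $U$ and variance at most $Ms\log^2n=o(s^2)$. The same inequality gives $nEX_b^2\le Ms\log^2n$. Therefore

$$
\overline W=|\mathcal B|^{-1}\sum_bW_b\,1\{|\log W_b-U|\le s\}
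$$

has $E\overline W\ge1/2$.

*The second moment.* Consider a pair at distance $t>0$, labelled so that $\pi_{b'}\le\pi_b=\pi$, and let $0\le\lambda\le1$. Jensen's inequality gives $Ee^{\lambda X_{b'}}\le1$. By R.3, the indicator in (S.10) for $b'$ equals one with $\widetilde P_b$-probability at most $Mw\log n/t$. Using $(1+y)^\lambda-1\le(1+y)^\lambda\log(1+y)$ for $y\ge0$, we obtain

$$
Ee^{X_b+\lambda X_{b'}}\le1+M\pi^2+M\pi\log(1+\pi/w)\,(1+\pi/w)^\lambda\,\frac{w\log n}t .
$$

By (S.11),

$$
\log EW_bW_{b'}^\lambda\le MU\Big\{\pi+w+(1+\pi/w)^\lambda\frac{w\log n}t\Big\}. \tag{S.12}
$$

The truncated product belonging to this pair has expectation at most $e^{(1-\lambda)(U+s)}EW_bW_{b'}^\lambda$.

For $t\ge n^{-\gamma/6}$, take $\lambda=1$. These pairs contribute at most $\exp(sn^{-\gamma/7})$ to $E\overline W^2$.

Divide the other pairs into shells. Shell $0$ has $t<2w'$ and includes the diagonal. Shell $j\ge1$ has $2^jw'\le t<2^{j+1}w'$. Only shells with $2^jw'<n^{-\gamma/6}$ occur. For a given $b$, its partners in these shells are built on at most

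$$
(1+sd)^{4sn^{-\gamma/3}\log^2n}\le e^s
$$

subsets. Hence $b$ has at most $(M2^j)^s$ partners in shell $j$.

On shell $j$, define $\lambda$ by $w^{-\lambda}=2^j$. Then $0\le\lambda\le1-\gamma/6$. For $j\ge1$, the inequality $1+\pi/w\le1/w$ shows that (S.12) is at most $Ms$. For $j=0$, we have $EW_bW_{b'}^\lambda=1$. Also $|\mathcal B|\ge(w\log^4n)^{-s}$ by (S.6). Shell $j$ therefore contributes at most

$$
M^s\,2^{js}\,|\mathcal B|^{-\lambda}\,e^{-(1-\lambda)36s\Lambda/\gamma}\le M^se^{4s\Lambda-6s\Lambda}\le e^{-s\Lambda}.
$$

There are at most $2\log n$ shells, so their total is $o(1)$. With $Z=\max_b\log W_b$, we conclude that

$$
P(Z\ge U-s)\ge P(\overline W>0)\ge\tfrac18\exp(-sn^{-\gamma/7}). \tag{S.13}
$$

*Concentration.* We use Theorem 1.4 of Talagrand (1996). Let $Z=\max_b\sum_iX_b(V_i)$ for independent $V_i$, where $|X_b|\le\beta$ and $E\max_b\sum_iX_b^2(V_i)\le v$. Then, for an absolute constant $M$,

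$$
P(|Z-EZ|\ge y)\le M\exp\Big\{-\frac y{M\beta}\log\Big(1+\frac{y\beta}v\Big)\Big\}.
$$

Here $\beta=M\log n$. Jensen's inequality, together with $e^y\le1+2y$ on $[0,1]$, gives

$$
E\max_b\sum_iX_b^2(V_i)\le2\max_bnEX_b^2+\beta^2\log|\mathcal B|\le Ms\log^3n .
$$

Thus $P(|Z-EZ|\ge s)\le M\exp(-cs/\log^3n)$. Since $s\ge\log^4n$, this tends to zero and is smaller than the right side of (S.13). It follows that $EZ\ge U-2s$, and then that $Z\ge U-3s$ with probability tending to one. With (S.6), this proves (b). □

### S3. Two lemmas on fits near the truth

Fix $\tau$ with $P(C>\tau)>0$. We use two elementary facts.

(F1) If the pairs $(\mu_j,\sigma_j)$ are distinct and $\sum_jP_j(y)p(y;\mu_j,\sigma_j)$ vanishes on an interval, for polynomials $P_j$, then every $P_j$ is zero. Indeed, the sum vanishes everywhere by analyticity, and its terms have distinct rates of decay as $y\to\infty$.

(F2) If $v_n$ is bounded and $x^\top v_n$ converges in law to a variable with an atom at zero, then $v_n\to0$. The density bound in R.3 forces the slopes of $v_n$ to tend to zero. The limit is then a constant, which must be zero.

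By (F2) and R.2, the pairs $(x^\top b_j^0,\sigma_j^0)$ are almost surely distinct in any weak limit.

**LEMMA S2.** *Assume R.1–R.4, and fix $\eta>0$ and $\gamma\in(0,1)$. There is $c_1>0$ such that, with probability tending to one, the following holds in all models with $\max_ks_k\le n^{1-\gamma}$. If $\min_k\sigma_k\ge n^{-2}$ and $\ell_n(\Psi)\ge\ell_n(\Psi^0)-c_1n$, then each $(b_j^0,\sigma_j^0)$ is within $\eta$ of some $(b_k,\sigma_k)$. If $K=K_0$, the corresponding weights are also within $\eta$.*

PROOF. Use the net of Step 1 in S1, which is valid because $\max|z_{ij}|\le\log n$ with probability tending to one. These models have $e^{o(n)}$ net points in total. We claim that every net point violating the conclusion with $\eta/2$ satisfies

$$
E\big(\bar f_{1,\Psi}/f_1^0\big)^{1/2}\le1-c,
$$

where the expectation now includes $z$ and $C$. Given the claim, Markov's inequality bounds $P\{\bar\ell(\Psi)\ge\ell_n(\Psi^0)-cn\}$ by $e^{-cn/2}$. A union bound and (S.3) then finish the proof.

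Suppose the claim fails along a sequence. The expected $L_1$ distance on $(-\infty,\tau)$ between the fitted and true conditional densities of $Y$ then tends to zero. Pass to a subsequence on which $K$ is constant, the $\pi_k$ and $\sigma_k$ converge, and the variables $x^\top b_k$ and $x^\top b_j^0$ converge jointly in law, to $\mu_k$ and $\mu_j^0$.

Testing against a countable determining family of continuous functions with compact support shows that, almost surely,

$$
\sum_k\pi_kN(\mu_k,\sigma_k^2)=\sum_j\pi_j^0N\{\mu_j^0,(\sigma_j^0)^2\}\quad\text{on }(-\infty,\tau).
$$

Here $\pi_k$ and $\sigma_k$ denote the limits, and $\sigma_k=0$ means a point mass. Apply (F1) to the absolutely continuous parts. Almost surely, each $\pi_j^0$ is the total weight of those $k$ with $(\mu_k,\sigma_k)=(\mu_j^0,\sigma_j^0)$.

For each $j$, some fixed $k$ satisfies this equality of pairs with positive probability. By (F2), $b_k-b_j^0\to0$. If $K=K_0$, the matching is a bijection, so the weights converge too. This contradicts the choice of the sequence. □

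**LEMMA S3.** *Assume R.1–R.4. There is $\eta_0>0$ such that, if $d$ is bounded by a fixed power of $\log n$,*

$$
\sup\{\ell_n(\Psi)-\ell_n(\Psi^0):K=K_0,\ \|\Psi-\Psi^0\|_2\le\eta_0\}=O_p(d).
$$

PROOF. We first show that the Fisher information is bounded below, uniformly in $n$. Otherwise there are unit directions $v$, with weight coordinates summing to zero, along which the score tends to zero in $L_2$, and hence in $L_1$. Write $v_{\pi j},v_{bj},v_{\sigma j}$ for the blocks of $v$. Pass to a weak limit as above, and let $\zeta_j$ be the limit of $x^\top v_{bj}$. The uncensored observations show that, almost surely,

$$
\sum_j\{v_{\pi j}+\pi_j^0\zeta_j\partial_\mu+\pi_j^0v_{\sigma j}\partial_\sigma\}\,p(y;\mu_j^0,\sigma_j^0)=0\quad\text{for }y<\tau .
$$

By (F1) all the coefficients vanish. Then (F2) gives $v\to0$, a contradiction.

Near $\Psi^0$, derivatives of $\log f(V;\Psi)$ of order at most three along unit directions are bounded by a fixed polynomial in $|Y|$ and a bounded number of terms $|x^\top a|$ with $\|a\|_2\le M$. For censored observations, this uses $T\le Y$ and the fact that the derivatives of $\log(1-\Phi)$ grow at most polynomially at $+\infty$ and decay faster than any power at $-\infty$.

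By R.3, these polynomials have bounded moments. Hence $\|\nabla\ell_n(\Psi^0)\|_2^2=O_p(nd)$. Also, the expected Hessian of $\log f$ is Lipschitz in operator norm, with a constant free of $d$. It is therefore at most $-2cI$ on a ball of some fixed radius $\eta_0$.

Now truncate to $|Y|,\max_j|z_j|\le\log n$, an event whose complement has probability smaller than any power of $1/n$. Each Hessian entry and its gradient are then bounded by a power of $\log n$. A $1/n$-net of the ball has log cardinality $O(d\log n)$. Hoeffding's inequality shows that $n^{-1}\nabla^2\ell_n$ is within $n^{-1/3}$ of its mean, entrywise and uniformly on the ball, with probability tending to one.

Thus $\nabla^2\ell_n\preceq-cnI$ on the ball, and the supremum is at most $\|\nabla\ell_n(\Psi^0)\|_2^2/(2cn)=O_p(d)$. □

### S4. Proofs of Theorem 3 and Corollary 1

All statements below hold with probability tending to one. Theorem 1 applies conditionally on the covariates and censoring times. For a model, define

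$$
G=\ell_n(\widehat\Psi)-\ell_n(\Psi^0),\qquad \text{score}=G-\tfrac12\sum_k(s_k+3)\log n .
$$

Minimizing BIC is the same as maximizing the score.

*Reduction to models containing the truth.* Each term of the penalty in (2.1) is at least $a_n/(2\sigma_k^2)$, while $\ell_n\le n\log^+(1/\min_k\sigma_k)$. Every model contains a point with all $b_k=0$ and all $\sigma_k=1$, where (2.1) is at least $-Mn$. Hence every fit has $\min_k\widehat\sigma_k\ge n^{-2}$.

Suppose a model contains the true supports. Comparing its fit with $\Psi^0$, padded by components of weight zero and dispersion one, gives

$$
G\ge a_n\sum_k\frac1{2\widehat\sigma_k^2}-M\ge-M. \tag{S.14}
$$

Apply Lemma S2 with a small $\eta$, and call a model *good* if $G\ge-c_1n$. By (S.14), the true model has score at least $-o(n)$, and so does the full model of order $K_0$ when $d\le n^{1-\gamma}$. Only good models can therefore be selected.

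For small $\eta$, a good model has $K\ge K_0$. After relabelling, each component $k\le K_0$ has $\widehat\sigma_k\ge c$, and $S_k$ contains the $k$th true support. Hence $t_k\le s_k-s_k^0$ for these $k$, and (S.14) applies. If $K=K_0$, the fit lies in the ball of Lemma S3.

Theorem 1 gives $G\le MD\log n$. By (S.14), it follows that

$$
\log(1/\widehat\sigma_k)\le\tfrac12\log(D/a_n)+M\Lambda .
$$

Insert this in (2.3), and use $\sum_k(s_k+1)\log\{D/(s_k+1)\}\le D\log\bar K$. Every good model then satisfies

$$
G\le\sum_{k\le K}\log\binom d{t_k}+\sum_{k>K_0}\frac{s_k+1}2\log\frac{s_k+1}{a_n}+MD\Lambda. \tag{S.15}
$$

*Consistency for full models.* Here $\log\binom d{t_k}\le d$. By (S.14) and (S.15), the score at $K>K_0$ minus the score at $K_0$ is at most

$$
(K-K_0)\Big\{\frac{d+1}2\log\frac{d+1}{na_n}-\log n\Big\}+Md\Lambda .
$$

This is negative if $d\le na_n/\log^Bn$ with $B$ large. It is also negative if $\kappa=1$ and $d\le c\log n/\Lambda$ with $c$ small.

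*Consistency over all subsets.* Use $\binom d{t_k}\le d^{s_k-s_k^0}$ for $k\le K_0$, and $\binom d{t_k}\le(ed/s_k)^{s_k}$ for $k>K_0$. The latter bound is read as 1 when $s_k=0$. Since $na_n\ge1$, the score of a good model minus that of the true model is at most

$$
\sum_{k\le K_0}(s_k-s_k^0)\Big(\log\frac d{\sqrt n}+M\Lambda\Big)+\sum_{k>K_0}\Big\{s_k\Big(\log\frac d{\sqrt{na_n}}+M\Lambda\Big)-\log n\Big\}+M\Lambda .
$$

Suppose $d\le\sqrt{na_n}/\log^Bn$ with $B\ge M$. Each superfluous slope in a true component then contributes at most $-\frac\kappa2\log n$, and each extra component at most $-\log n$. The difference is negative unless the model is the true one.

If $\kappa=1$ and $d\le c\log n/\Lambda$, the same difference is at most $-\frac12\log n+Md\Lambda$ for every good model other than the true one. This is negative for small $c$.

*A model with one extra component.* For a given $s\le d$, put $w=\sqrt{a_n/s}$. Then $n^{-1+\gamma/2}\le w\le n^{-\kappa/2}$, so Theorem 2 applies with $\min(\gamma,\kappa)/3$ in place of $\gamma$. The parameter it produces has variance penalty at most $s+M$. Every model containing that parameter therefore has

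$$
G\ge\frac s2\log\frac s{a_n}+\log\binom ds-r_n-s-M. \tag{S.16}
$$

*Overestimation for full models.* Let $d\ge na_n\log^Bn$ with $B\ge5$, and take $s=d$. By (S.15), the full model of order $K_0$ has $G\le Md\Lambda$. By (S.16) and Theorem 2(b), the score at $K_0+1$ exceeds the score at $K_0$ by at least

$$
\frac d2\log\frac d{na_n}-\frac32\log n-Md\Lambda .
$$

This is positive for large $B$.

*Overestimation over all subsets.* Let $N=d/\sqrt{na_n}\ge\log^Bn$, and take $s=\lfloor N\rfloor\le d$. Add the component of Theorem 2 to the true model. It has at most $s+|S^0|$ nonzero slopes. By (S.16) and $\binom ds\ge(d/s)^s$, the score of this model is at least

$$
s\log(N/\sqrt s)-Ms\Lambda-M\log n\ge N
$$

for large $B$.

On the other hand, (S.15) and the inequality $y\log(ea/y)\le a$ bound the score of every good model of order $K_0$ by

$$
\sum_{k\le K_0}s_k\log\frac{ed\log^Mn}{s_k\sqrt n}\le\frac{K_0d\log^Mn}{\sqrt n}=K_0Nn^{-\kappa/2}\log^Mn=o(N).
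$$

Thus $\widehat K_{\rm sub}>K_0$, and part (a) is proved.

*The remaining range for $\kappa=1$.* The last two arguments also apply when $\kappa=1$, and they cover $d\ge\log^Bn$. By passing to subsequences, it remains to consider

$$
4\log n/\Lambda\le d\le\log^Bn .
$$

By Lemma S3, all good models of order $K_0$ have $G\le O_p(d)$, uniformly. Each has at least as many parameters as the true model.

Take $s=d$ in (S.16). Theorem 2(a) gives $r_n=o(d\Lambda)$. Add this component to the full model of order $K_0$ for $\widehat K_{\rm full}$, or to the true model for $\widehat K_{\rm sub}$. In either case, the score exceeds that of every competing model of order $K_0$ by at least

$$
\frac d2\log d-\frac32\log n-o_p(d\Lambda)\ge\Big\{\frac12-\frac38-o_p(1)\Big\}d\Lambda>0 .
$$

This completes the proof of Theorem 3. □

*Proof of Corollary 1.* Subtract $\sum_k\{(s_k+1)\log^+(1/\widehat\sigma_k)+s_k\log d\}$ from each score. The reduction to good models holds for $d\le n^A$ under the cap on $s_k$. The fit of the true model has dispersions bounded below. By (S.14), its corrected score is at least

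$$
-M-\sum_{k\le K_0}\Big\{\frac{s_k^0+3}2\log n+s_k^0\log d\Big\}.
$$

By (2.3), the corrected score of any other good model, minus that of the true model, is at most

$$
-\Big(\frac12\log n-M\Lambda\Big)\Big\{\sum_{k\le K_0}(s_k-s_k^0)+\sum_{k>K_0}(s_k+3)\Big\}+M\Lambda .
$$

The expression in braces is at least one, so the difference is negative. □

## REFERENCES

ARIAS-CASTRO, E., DONOHO, D. L. and HUO, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

BARRON, A. R. and COVER, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

BUTUCEA, C. and INGSTER, YU. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19** 2652–2688.

CHEN, J. and CHEN, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95** 759–771.

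CHEN, J. and TAN, X. (2009). Inference for multivariate normal mixtures. *J. Multivariate Anal.* **100** 1367–1383.

CHEN, J., TAN, X. and ZHANG, R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica* **18** 443–465.

DEVIJVER, E. (2015). Finite mixture regression: A sparse variable selection by model selection for clustering. *Electron. J. Stat.* **9** 2642–2674.

DOSS, N., WU, Y., YANG, P. and ZHOU, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

FRIEZE, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81** 171–175.

GASSIAT, E. and VAN HANDEL, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

KASAHARA, H., MATSUYAMA, H., SHIMOTSU, K. and TAKEISHI, S. (2026). Testing for unobserved heterogeneity in censored duration models: EM approach. arXiv:2609.36824.

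KERIBIN, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

KHALILI, A., LIU, P., NGUYEN, H. and HO, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

LEROUX, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* **20** 1350–1360.

LU, Z.-H. (2009). Covariate selection in mixture models with the censored response variable. *Comput. Statist. Data Anal.* **53** 2710–2723.

MAUGIS, C. and MICHEL, B. (2011). A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.* **15** 41–68.

MENDES, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

SHOKOOHI, F., KHALILI, A., ASGHARIAN, M. and LIN, S. (2019). Capturing heterogeneity of covariate effects in hidden subpopulations in the presence of censoring and large number of covariates. *Ann. Appl. Stat.* **13** 444–465.

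STÄDLER, N., BÜHLMANN, P. and VAN DE GEER, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* **19** 209–256.

TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

TANAKA, K. and TAKEMURA, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli* **12** 1003–1017.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

WONG, W. H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

ZHANG, Y. and KILEEL, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.
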